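\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{What Is an Acknowledgment Worth in Bandits with Arm Erasures?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a $K$-armed bandit with horizon $T$ in which a learner commands an agent over a channel with erasure probability $\epsilon$, and the agent keeps pulling the last arm that reached it. Karakas, Hanna, Yang and Fragouli showed that acknowledgments leave the minimax regret unchanged up to logarithmic factors, and suggested that they can still save transmissions. We determine how large this saving can be.

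For every acknowledgment budget, and every regret target at least a logarithmic factor above $\sqrt{KT}+K/(1-\epsilon)$, we find the least worst-case expected number of transmissions up to an additive $O(K\log\log T/(1-\epsilon))$. For fixed $K$ and $\epsilon$, near-optimal regret takes $\frac{K}{2}\log T/\log(1/\epsilon)$ transmissions without feedback and $(K-1)\log_2\log T/(1-\epsilon)$ with it, to first order. Between these extremes we obtain the exact leading constant, which eventually halves with every $K-1$ further acknowledgments. Under a transmission budget, feedback therefore does change the order of the regret: with two arms, a single acknowledgment can lower it from $T^{11/16}$ to $T^{1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a multi-armed bandit (MAB), a learner repeatedly chooses one of $K$ arms and competes with the best arm over $T$ rounds \cite{LS}. In the \emph{arm erasure} model of Hanna et al.\ \cite{H23}, the arms are pulled by a remote agent. Each command is lost with probability $\epsilon$, in which case the agent repeats its previous arm. The learner sees all rewards.

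Karakas et al.\ \cite{K25} asked whether the learner gains from being told which commands arrive. They proved that the minimax regret is $\tilde\Theta(\sqrt{KT}+K/(1-\epsilon))$ with such feedback, as it is without. They also gave an algorithm, Stop-on-Success (SoS), that falls silent once a command is acknowledged, and listed lower transmission overhead among its practical advantages. Their bounds, however, do not charge for transmissions.

We count transmissions and acknowledgments as resources, and address three questions:
\begin{itemize}
\item How many transmissions does a given regret require, with and without feedback?
\item How much does each individual acknowledgment save?
\item Is feedback still irrelevant to the order of the regret when transmissions are limited?
\end{itemize}

Two effects compete. A change in the rewards shows that a command has arrived, so the rewards can replace feedback once two arms are seen to differ. While all arms look alike, however, the learner cannot tell whether it has tried them all or has been losing its commands. It can remove this doubt by repeating a command or by asking for an acknowledgment. We find the best mixture of the two.

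\subsection{Key Contributions}
\begin{itemize}
\item We prove a lower bound on the transmissions of any policy with regret $R$ and $F$ acknowledgments, in terms of an explicit function $\Phi(R,F)$ (Theorem~\ref{thm:lb}). It covers randomized policies that choose adaptively when to ask for feedback.
\item We give an algorithm that meets this bound up to an additive $O(K\log\log T/(1-\epsilon))$, with universal constants (Theorem~\ref{thm:ub}, Corollary~\ref{cor:match}).
\item For near-optimal regret and fixed $K,\epsilon$, we deduce that the transmission cost is $\Theta(2^{-F/(K-1)}\log T+\log\log T)$ (Corollary~\ref{cor:opt}). Thus the $\Theta(\log T)$ cost of SoS can be reduced exponentially, but only with feedback.
\end{itemize}

\subsection{Related Work}
The no-feedback model and the use of blind repetition are due to \cite{H23}. The feedback model and the SoS rule are due to \cite{K25}. Other work treats several agents \cite{H24}, best-arm identification \cite{RKT}, and general actuation channels \cite{K26}. The performance measure in these papers is regret or stopping time. There is also a journal article on the subject \cite{K26J}, whose text was not available to us; our comparisons are with \cite{H23,K25}.

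On a perfect channel a transmission is needed only to switch arms, so the closest technical work is on limited switching. Cesa-Bianchi et al.\ \cite{CDS} showed that $O(\log\log T)$ switches suffice for near-optimal regret when $K$ is fixed, and \cite{PRCS,GHRZ} studied the related batched problem. Simchi-Levi and Xu \cite{SX} determined the regret under a hard budget of $S$ switches. For fixed $K$ it is $\tilde\Theta(T^{1/(2-2^{-Q})})$, where $Q=\lfloor (S-1)/(K-1)\rfloor$. We take from this literature the batch grid, batched elimination, and the device of opening a batch with the arm that closed the previous one. Our result for unlimited feedback is essentially its counterpart for expected costs. The new part is the trade-off when feedback is limited or absent, so that the learner does not know which switches took place.

Inferring delivery from the behavior of a controlled system is a known idea in networked control; see \cite{ESM} and, for Markov decision processes, \cite{PCMZG}. Here the learner must first discover arms whose rewards make such an inference possible.

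\smallskip
\noindent\textbf{Paper Organization.} Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:theory} states the bounds and the algorithm. Sec.~\ref{sec:num} evaluates the constants, and Sec.~\ref{sec:disc} lists open questions. Full proofs are in the appendices.

\section{Problem Setup}
\label{sec:model}

\noindent\textbf{System Model.}
Let $K\ge2$, $\epsilon\in(0,1)$ and $T\ge\max\{K,55\}$, all known to the learner. In round $t$ the learner either stays silent or sends one \emph{packet} naming an arm in $[K]$. Packets are erased independently with probability $\epsilon$.

\noindent\textbf{Erasure Feedback.}
The learner marks each packet as \emph{plain} or \emph{flagged}. A flagged packet that arrives triggers an immediate, reliable acknowledgment (ACK). So the learner knows the fate of flagged packets and is told nothing about plain ones. Flagging every packet gives the feedback of \cite{K25}, and flagging none gives the setting of \cite{H23}.

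\noindent\textbf{Agent Operation.}
If a packet arrives in round $t$, the pulled arm $\tilde a_t$ is the one it names. Otherwise $\tilde a_t=\tilde a_{t-1}$. The initial arm $\tilde a_0$ is uniform and unobserved.

\noindent\textbf{Reward Model.}
An instance $\nu$ gives each arm $a$ a distribution on $[0,1]$ with mean $\mu_a$. In every round, silent or not, the learner observes a fresh sample from arm $\tilde a_t$.

\noindent\textbf{Objective: Transmission Minimization.}
The regret is $R_T=\E\sum_{t\le T}(\max_a\mu_a-\mu_{\tilde a_t})$. Let $B$ count all packets, $B^\circ$ the plain packets, and $A$ the ACKs. A policy is \emph{$(R,F)$-feasible} if $R_T\le R$ and $\E[A]\le F$ on every instance. We study
\[
B^*(R,F)=\inf_{(R,F)\text{-feasible policies}}\ \sup_\nu\ \E_\nu[B].
\]
The expected number of flagged packets is $\E[A]/(1-\epsilon)$. A budget of $F$ ACKs is therefore the same as an expected budget of $F/(1-\epsilon)$ of the feedback bits used in \cite{K25}.

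\noindent\textbf{Notation.}
Logarithms without a base are natural, and $x_+=\max\{x,0\}$. We write
\[
L=\log T,\quad \lambda=\log\tfrac1\epsilon,\quad D=\tfrac1{1-\epsilon},\quad d=\lceil 1/\lambda\rceil .
\]
Then $L\ge4$, $1/\lambda\le D$, $d\le 2D$, $\epsilon^d\le 1/e$ and $\lambda(d-1)<1$.

\section{Lower Bound and Matching Algorithm}
\label{sec:theory}

\subsection{The Trade-off Function}
For $R\ge\sqrt{KT}$, set
\[
h=\log(T/K),\quad \rho=\log(R/K),\quad f(x)=\rho+x/2 .
\]
To interpret $f$, note that $e^x$ pulls of an arm leave a gap of about $e^{-x/2}$ undetected. Such a gap uses up the regret budget at time $Ke^{f(x)}$. Iterating $f$ from $x_0=0$ gives the grid $x_\ell=2\rho(1-2^{-\ell})$. Put
\[
u_\ell=(h-x_\ell)_+,\qquad w_\ell=u_\ell-u_{\ell+1}.
\]
Thus $w_\ell$ is the length of $[x_\ell,x_{\ell+1})\cap[0,h)$. It follows that $w_{\ell+1}\le w_\ell/2$ and $\sum_{\ell\ge1}w_\ell=u_1$.

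The \emph{list of savings} is the concatenation of the blocks
\begin{equation}\label{eq:list}
\begin{aligned}
&\text{block }1: && w_1+w_2,\ \text{then $K-1$ copies of } w_1;\\
&\text{block }\ell\ge2: && w_\ell+w_{\ell+1},\ \text{then $K-2$ copies of } w_\ell .
\end{aligned}
\end{equation}
For an integer $F\ge0$, define
\[
\Phi(R,F)=Ku_1-(\text{sum of the first $F$ savings}),
\]
and interpolate linearly for real $F$. The list is nonnegative and nonincreasing, so $\Phi$ is nonincreasing and convex in $F$.

For integer $F$, let $F_\ell$ be the number of the first $F$ savings that lie in block $\ell$, with $F_0=0$. Then
\begin{equation}\label{eq:k}
\Phi=\sum_{\ell\ge1}(K-k_\ell)w_\ell,\qquad k_\ell=F_\ell+\one\{F_{\ell-1}>0\}.
\end{equation}
If $F\ge1$, write $F=1+q(K-1)+j$, where either $q=j=0$, or $q\ge0$ and $1\le j\le K-1$. The sequence $(k_\ell)$ consists of $q$ copies of $K$, then $j+1$, then $1$, then zeros. Hence
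\begin{equation}\label{eq:closed}
\Phi(R,F)=(K-1-j)\,u_{q+1}+j\,u_{q+2}+u_{q+3}.
\end{equation}
In all cases $\Phi$ is a nonnegative combination of the $u_\ell$ with total weight $K$. Therefore, for $\kappa\ge1$,
\begin{equation}\label{eq:lip}
0\le\Phi(R,F)-\Phi(\kappa R,F)\le 2K\log\kappa .
\end{equation}

\subsection{Lower Bound with Limited Acknowledgments}
Let $\nu_0$ be the instance in which all arms are Bernoulli$(1/2)$. Every policy has zero regret on $\nu_0$, yet this is the instance on which the learner is forced to transmit.

\begin{theorem}\label{thm:lb}
Let $R\ge\sqrt{KT}$, $F\ge0$ and $\hat R=2300\,RL^5$. Every $(R,F)$-feasible policy satisfies
\[
\E_{\nu_0}[B^\circ]\ \ge\ \frac{\Phi(\hat R,F)-8K}{\log(1/\epsilon)} .
\]
\end{theorem}

The complete proof is in Appx.~\ref{apx:lb}.

\noindent\textit{Proof Sketch.} Measure time $t$ on the scale $\log(t/K)$, and ignore shifts of order $\log L$.
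\begin{enumerate}
\item \textit{Condition on the learner's view.} Under $\nu_0$ the view says nothing about plain packets. Any $k$ of them are all erased with conditional probability $\epsilon^k$.
\item \textit{Derive deadlines.} Suppose arm $a$ is acknowledged at time $\xi$ and held until $\xi'$. This covers the period $[\xi,f(\xi'))$. Comparison with instances where $a$ is slightly better shows that each uncovered unit of $[\rho,h)$ costs $1/\lambda$ plain packets for $a$.
\item \textit{Limit the holds.} Holds cannot overlap, and the deadlines of the other arms force $\xi'\le f(\xi)$.
\item \textit{Solve the covering problem.} We split the time axis into orbits of $f$. On each orbit the best placement of $F$ ACKs is greedy, which yields the list \eqref{eq:list}.
\end{enumerate}

\begin{remark}[No feedback]\label{rem:nofb}
Suppose a policy without feedback has worst-case regret at most $R$, where $R\ge\sqrt{KT}$, and sends at most $\bar B$ packets in expectation. Theorem~\ref{thm:lb} gives $R=\Omega(T\epsilon^{\bar B/K}/L^5)$. This case simply reflects the chance that every packet for the best arm is lost. The main work is in the case $F>0$.
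\end{remark}

\subsection{Proposed Algorithm}
\noindent\textbf{Algorithm Idea: Repeat-or-Confirm (RoC).}
While the arms look alike, the learner visits them in batches. It spends its ACKs on the visits that would need the most repetitions, using the SoS rule. The other visits use short bursts of plain packets. These bursts may fail, and they are sized so that the accumulated failure probability offsets the growth of the batches. Once the rewards show that two arms differ, the learner finds two \emph{anchor} arms with different means. It then confirms each switch by first moving to an anchor and watching the reward change.

To \emph{listen for $m$ rounds} is to stay silent for $m$ rounds and record the average reward. These rounds form a \emph{window}. Let $\beta(m)=\sqrt{L/m}$. We use two subroutines.
\begin{itemize}
\item $\mathrm{Probe}(a,m)$: send $d$ plain packets for $a$, listen for $m$ rounds, and return the average.
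\item $\mathrm{Reach}(a,\mathcal S,m)$: draw $b$ uniformly from $\mathcal S$, set $z=\mathrm{Probe}(b,m)$ and then $z'=\mathrm{Probe}(a,m)$. Repeat until $|z-z'|>2\beta(m)$, and return $z'$.
\end{itemize}
Let $J$ be the least $\ell\ge1$ with $u_\ell=0$, and let $m_\ell=\lceil e^{h-u_\ell}\rceil$ for $0\le\ell\le J$. Algorithm~\ref{alg:roc} stops whenever round $T$ ends.

\begin{algorithm}[t]
\caption{Repeat-or-Confirm, for $R$ and integer $F$}
\label{alg:roc}
\begin{itemize}[leftmargin=*]
\item \textbf{Phase 1 (Search).} For batch $\ell=1,\dots,J$:
\begin{itemize}[leftmargin=*]
\item Visit all $K$ arms. If $\ell\ge2$, begin with the arm visited last in batch $\ell-1$.
\item In the last $F_\ell$ visits, send flagged packets until an ACK arrives. In the first visit, send nothing if $F_{\ell-1}>0$. In all other visits, send $\lceil w_\ell/\lambda\rceil$ plain packets. End every visit by listening for $m_\ell$ rounds.
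\item If the averages of two windows so far, of lengths $m,m'$, differ by more than $2\beta(m)+2\beta(m')$, set $M=144\,m_\ell$ and go to Phase 2.
\end{itemize}
\item \textbf{Phase 2 (Anchors).} Write $\beta=\beta(M)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Set $\hat\mu_1=\mathrm{Reach}(1,[K],M)$.
\item Draw $b$ uniformly from $[K]\setminus\{1\}$, set $z=\mathrm{Probe}(1,M)$ and then $z'=\mathrm{Probe}(b,M)$. Repeat until $|z'-z|>2\beta$ and $|z'-\hat\mu_1|>10\beta$. Set $\hat\mu_b=z'$.
\item For each $a\notin\{1,b\}$, set $\hat\mu_a=\mathrm{Reach}(a,\{1,b\},M)$.
\item Let $b^+,b^-$ have the largest and smallest estimates. Set $\gamma=\hat\mu_{b^+}-\hat\mu_{b^-}-2\beta$ and $M'=\lceil 81L/\gamma^2\rceil$.
\end{enumerate}
\item \textbf{Phase 3 (Elimination).} All arms start active. To switch to $a$, run $\mathrm{Reach}(a,\{b^+,b^-\},M')$.
\begin{itemize}[leftmargin=*]
\item For $\ell=1,\dots,J$: switch to each active arm and listen for $m_\ell$ rounds. Keep the arms whose average is within $2\beta(m_\ell)$ of the largest in this batch.
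\item Switch to an active arm and stay silent.
\end{itemize}
\end{itemize}
\end{algorithm}

\subsection{Upper Bound and Consequences}

\begin{theorem}\label{thm:ub}
There is a universal constant $C\ge1$ with the following property. Let $R\ge2\sqrt{KT}+KD$ and let $F\ge0$ be an integer. On every instance, Algorithm~\ref{alg:roc} uses at most $F$ ACKs, has $R_T\le CR\log T$, and satisfies
\[
\E[B]\le\frac{\Phi(R,F)}{\log(1/\epsilon)}+C\,\frac{K\log\log T}{1-\epsilon}.
\]
\end{theorem}

The complete proof is in Appx.~\ref{apx:ub}.

\noindent\textit{Proof Sketch.} By \eqref{eq:k}, the plain packets of Phase 1 account for $\Phi/\lambda$. Every other switch costs $O(D)$ packets on average, and there are $O(KJ)$ of them. Once the windows are long enough to separate the best arm from the worst, the chance of remaining in Phase 1 falls as fast as the batch length grows. So each batch costs $\tilde O(R)$ in expected regret.

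\smallskip
The two corollaries below are proved in Appx.~\ref{apx:cor}.

\begin{corollary}\label{cor:match}
For all $R\ge C(2\sqrt{KT}+KD)\log T$ and real $F\ge0$,
\[
B^*(R,F)=\frac{\Phi(R,F)}{\log(1/\epsilon)}+O\!\left(\frac{K\log\log T}{1-\epsilon}\right),
\]
where the implied constant is universal.
\end{corollary}

At $R=\sqrt{KT}$ we have $u_\ell=2^{-\ell}h$. Hence $\Phi(\sqrt{KT},F)=c_K(F)\,h$, where
\begin{equation}\label{eq:c}
c_K(0)=\frac K2,\qquad c_K(F)=\frac{4K-3-2j}{2^{q+3}}\quad(F\ge1),
\end{equation}
with $q,j$ as in \eqref{eq:closed} and linear interpolation between integers. In particular, $c_K(F+K-1)=c_K(F)/2$ for $F\ge2$.

\begin{corollary}[Near-optimal regret]\label{cor:opt}
Fix $K$, $\epsilon$ and $p\ge2$. Let $R=\sqrt{KT}\log^pT$ and $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Uniformly in $F$,
\[B^*(R,F)=c_K(F)\frac{\log T}{\log(1/\epsilon)}+O(\log\log T).\]
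\item With unlimited feedback,
\[B^*(R,\infty)=(1+o(1))\frac{(K-1)\log_2\log T}{1-\epsilon}.\]
\item Uniformly in $F$,
\[B^*(R,F)=\Theta\big(2^{-F/(K-1)}\log T+\log\log T\big).\]
\end{enumerate}
\end{corollary}

\begin{remark}[Switching constraints]
For an integer $F\ge1$, let $Q=\lfloor (F-1)/(K-1)\rfloor$. By \eqref{eq:closed}, $\Phi$ vanishes exactly when $\rho\ge h/(2-2^{-Q})$. The exponents of \cite{SX} thus mark the boundary of the region $\Phi=0$. Below that boundary, $\Phi$ gives the price of replacing confirmed switches by unconfirmed ones.
\end{remark}

\section{Numerical Comparison}
\label{sec:num}

Table~\ref{tab:c} evaluates \eqref{eq:c}. All figures in this section come from formulas, with $K,\epsilon$ fixed and $T\to\infty$; no simulation is involved.

\begin{table}[h]
\centering
\caption{Packets needed for near-optimal regret, in units of $\log T/\log(1/\epsilon)$}
\label{tab:c}
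\begin{tabular}{c|ccccccc}
ACKs $F$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$K=2$ & 1 & 5/8 & 3/8 & 3/16 & 3/32 & 3/64 & 3/128\\
$K=3$ & 3/2 & 9/8 & 7/8 & 5/8 & 7/16 & 5/16 & 7/32\\
$K=5$ & 5/2 & 17/8 & 15/8 & 13/8 & 11/8 & 9/8 & 15/16
\end{tabular}
\end{table}

\noindent\textbf{Regret at equal transmission budgets.}
With feedback, $O(\log\log T)$ packets give regret $\tilde O(\sqrt T)$. Without feedback, the same budget forces regret $T/\mathrm{polylog}(T)$ by Remark~\ref{rem:nofb}. Even one ACK matters. For $K=2$, a budget of $\frac58L/\lambda+O(\log L)$ packets and one ACK gives regret $\tilde O(\sqrt T)$. With the same budget and no ACK, the regret is at least $T^{11/16-o(1)}$.

\noindent\textbf{Comparison with SoS.}
On $\nu_0$, the elimination algorithm of \cite{K25} keeps all arms with high probability and runs about $\log_4T$ batches. It therefore sends about $KDL/\log4\approx0.72\,KDL$ packets. RoC with no feedback sends at most $(0.5+o(1))KDL$. This comparison concerns worst-case regret only. SoS also has a logarithmic gap-dependent regret bound, which we do not claim for RoC.

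\section{Discussion and Future Work}
\label{sec:disc}

The conclusion of \cite{K25}, that feedback does not improve the order of the regret, depends on the learner being able to afford enough repetition. Our bounds locate the threshold at $\frac K2\log T/\log(1/\epsilon)$ packets. Below it, they give the number of acknowledgments needed to make up the difference.

Several questions remain open:
\begin{itemize}
\item \textbf{Lower-order terms.} We do not determine the coefficient of $\log\log T$ for limited feedback. Nor does Corollary~\ref{cor:match} cover regret within a constant factor of the minimax value.
\item \textbf{Hard packet budgets.} Theorem~\ref{thm:lb} applies to them, but Algorithm~\ref{alg:roc} controls $B$ only in expectation.
\item \textbf{Unknown channels.} Without feedback, a policy that is not given $\epsilon$ behaves on $\nu_0$ in the same way for all $\epsilon$. If its regret is $\tilde O(\sqrt T)$ for each fixed $\epsilon$, Theorem~\ref{thm:lb} forces it to send $\omega(\log T)$ packets. The trade-off with a few ACKs and unknown $\epsilon$ is open.
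\end{itemize}

\begin{thebibliography}{99}
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{H23} O.~A. Hanna, M.~Karakas, L.~F. Yang, and C.~Fragouli, ``Multi-arm bandits over action erasure channels,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~1312--1317. See also arXiv:2406.18072.
\bibitem{K25} M.~Karakas, O.~Hanna, L.~F. Yang, and C.~Fragouli, ``Does feedback help in bandits with arm erasures?'' in \emph{Proc. IEEE ISIT}, 2025. arXiv:2504.20894.
\bibitem{H24} O.~A. Hanna, M.~Karakas, L.~F. Yang, and C.~Fragouli, ``Multi-agent bandit learning through heterogeneous action erasure channels,'' in \emph{Proc. AISTATS}, 2024, pp.~3898--3906.
\bibitem{RKT} K.~S. Reddy, P.~N. Karthik, and V.~Y.~F. Tan, ``Best arm identification with arm erasures,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~2293--2298.
\bibitem{K26} M.~Karakas, O.~Hanna, L.~F. Yang, and C.~Fragouli, ``Best-arm identification with noisy actuation,'' arXiv:2604.02255, 2026.
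\bibitem{K26J} M.~Karakas, O.~Hanna, L.~F. Yang, and C.~Fragouli, ``Fundamental limits of learning under erasure-constrained communication channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2026.
\bibitem{CDS} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir, ``Online learning with switching costs and other adaptive adversaries,'' in \emph{Proc. NIPS}, 2013.
\bibitem{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg, ``Batched bandit problems,'' \emph{Ann. Statist.}, vol.~44, no.~2, pp.~660--681, 2016.
\bibitem{GHRZ} Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou, ``Batched multi-armed bandits problem,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{SX} D.~Simchi-Levi and Y.~Xu, ``Phase transitions in bandits with switching constraints,'' arXiv:1905.10825.
\bibitem{ESM} M.~Epstein, L.~Shi, and R.~M. Murray, ``An estimation algorithm for a class of networked control systems using UDP-like communication schemes,'' in \emph{Proc. IEEE CDC}, 2006.
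\bibitem{PCMZG} R.~Planchon, F.~Chiariotti, F.~Mason, A.~Zanella, and D.~G\"und\"uz, ``On the optimality of implicit feedback in Markov decision processes over imperfect links,'' arXiv:2611.06365, 2026.
\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:lb}}
\label{apx:lb}

Fix an $(R,F)$-feasible policy. Throughout this appendix, $\rho,f,x_\ell,u_\ell,w_\ell$ are computed from $\hat R$ rather than $R$. In particular $2\rho>h\ge0$, so $f(x)>x$ on $[0,h]$. We write $\Pb_0,\E_0$ for probability and expectation under $\nu_0$, and $N_a(t)$ for the number of pulls of arm $a$ in rounds $1,\dots,t$. The logarithmic clock is
\[
\theta(t)=\log\max\{1,t/K\},\qquad\text{so that }\theta(0)=0\text{ and }\theta(T)=h .
\]

\subsection{Every arm must be pulled}

\begin{lemma}\label{lem:com}
For every arm $a$ and all integers $n\ge1$ and $1\le t\le T$, we have $\Pb_0[N_a(t)\le n]\le 24R\sqrt{nL}/t$.
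\end{lemma}

\noindent\textit{Proof.} If $t<2n$, the right side exceeds $1$ because $R\ge\sqrt T$. So assume $t\ge2n$. Let $\delta=1/\sqrt{2nL}\le1/2$, and let $\Pb_1$ refer to the instance obtained from $\nu_0$ by making arm $a$ Bernoulli$((1+\delta)/2)$. On the event $E=\{N_a(t)\le n\}$, at least $t/2$ rounds are spent on arms with gap $\delta/2$. Hence $\Pb_1[E]\le4R/(\delta t)$.

Let the $i$th pull of $a$ return $X_i$. The event $E$ is determined by $X_1,\dots,X_n$ and by independent randomness that has the same law under both instances. Put $S=\sum_{i\le n}(2X_i-1)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the log-likelihood ratio of $X_1,\dots,X_n$ under $\Pb_1$ against $\Pb_0$ is at least $\delta S-n\delta^2$. By Hoeffding's inequality, $\Pb_0[S<-\sqrt{2nL}]\le1/T$. Outside this event the likelihood ratio is at least $e^{-1-1/(2L)}\ge1/4$. Therefore
\[
\Pb_0[E]\le4\Pb_1[E]+\frac1T\le\frac{16\sqrt2\,R\sqrt{nL}}{t}+\frac1T\le\frac{24R\sqrt{nL}}t. \tag*{$\blacksquare$}
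\]

\subsection{Conditioning on the learner's view}

Let $V$ consist of the learner's internal randomness and everything it observes in the $T$ rounds. Then $V$ determines all packets, flags and ACKs. Under $\nu_0$ the rewards can be generated as one i.i.d.\ sequence indexed by time. The erasures can be generated from two further independent sequences, one used for flagged packets and the other for plain packets. In this construction $V$ depends neither on $\tilde a_0$ nor on the sequence for plain packets. Consequently:
\begin{quote}
Under $\Pb_0$ and given $V$, the arm $\tilde a_0$ is uniform and each plain packet is erased with probability $\epsilon$, all independently.
\end{quote}

Define $\bar N_a(t)=\E_0[N_a(t)\mid V]$ and $\psi_a(n,t)=\Pb_0[N_a(t)\le n\mid V]$. Let $\mathcal G$ consist of $T$ and the powers of two in $[1,T]$, so that $|\mathcal G|\le2L$. Call arm $a$ \emph{typical} if
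\[
\bar N_a(t)\le L^2t/K\quad\text{and}\quad\psi_a(n,t)\le24L^4R\sqrt n/t\qquad\text{for all }n,t\in\mathcal G .
\]
This property is determined by $V$. Let $U$ be the number of arms that are not typical.

Since $\sum_a\bar N_a(t)=t$, at most $K/L^2$ arms violate the first condition at a given $t$. By Lemma~\ref{lem:com} and Markov's inequality, a given arm violates the second condition at a given $(n,t)$ with probability at most $L^{-7/2}$. Using $L\ge4$,
\begin{equation}\label{eq:U}
\E_0[U]\le 2L\cdot KL^{-2}+4L^2\cdot KL^{-7/2}\le4K/L .
\end{equation}
Both conditions extend beyond $\mathcal G$ by monotonicity, rounding each argument by a factor of at most two. For a typical arm, all integers $0\le s\le T$ and $1\le t\le T$, and all real $n\ge1$, we get
\begin{equation}\label{eq:typ}
\bar N_a(s)\le2L^2e^{\theta(s)},\qquad \psi_a(n,t)\le68L^4R\sqrt n/t .
\end{equation}
For $n>T$ the second inequality holds because its right side exceeds $1$.

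\subsection{Deadlines}

\begin{lemma}\label{lem:dead}
Fix $V$ and a typical arm $a$. Let $0\le s\le s'\le t\le T$ be integers such that no ACK for $a$ occurs in $(s,t)$. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $s=s'=0$;
\item an ACK for another arm occurs in $[s,s']$;
\item at least $d$ plain packets for other arms are sent in $(s,s']$.
\end{enumerate}
Then the number $k$ of plain packets for $a$ in $(s,t)$ satisfies
\[
\lambda k\ \ge\ \theta(t)-f(\theta(s'))+1 .
\]
\end{lemma}

\noindent\textit{Proof.} If $t<K$, the right side is negative, so assume $t\ge K$. All probabilities below are conditional on $V$, so the packet sequence is fixed.

Let $E_1$ be the event that these $k$ packets are all erased. It has probability $\epsilon^k$. Let $E_2$ be the event $\{\tilde a_0\ne a\}$ in case (a), the sure event in case (b), and the event that at least one of the packets in (c) arrives in case (c). Then $E_2$ is independent of $E_1$ and has probability at least $1/2$. On $E_1\cap E_2$, the agent is on another arm at some time in $[s,s']$, and no packet for $a$ arrives in $(s,t)$. So $a$ is not pulled in $(s',t)$, and $N_a(t)\le N_a(s')+1$.

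For a fixed packet sequence, erasing packets for $a$ cannot increase $N_a(s')$. The erasures are independent, so $\E_0[N_a(s')\mid V,E_1]\le\bar N_a(s')\le2L^2e^{\theta(s')}$. Given $E_1$, the event $N_a(s')>8L^2e^{\theta(s')}$ therefore has probability at most $1/4$. Taking $n=9L^2e^{\theta(s')}$ and using \eqref{eq:typ},
\[
\epsilon^k\Big(\frac12-\frac14\Big)\le\psi_a(n,t)\le\frac{204\,L^5R\,e^{\theta(s')/2}}{t}.
\]
Since $t=Ke^{\theta(t)}$ and $816e\le2300$, this gives $e^{-\lambda k}\le e^{-1}(\hat R/K)\,e^{\theta(s')/2-\theta(t)}$, which is the claim. \hfill$\blacksquare$

\subsection{The covering problem}

\begin{lemma}\label{lem:cover}
Let $A\ge0$ be an integer and let $0\le\xi_1\le\xi_1'\le\xi_2\le\dots\le\xi_A\le\xi_A'\le h$, with $\xi_i'\le f(\xi_i)$ for all $i$. Let $\chi(y)$ be the number of intervals $I_i=[\xi_i,f(\xi_i'))$ that contain $y$. Then
\[
\int_{[\rho,h)}(K-\chi(y))_+\,dy\ \ge\ \Phi(\hat R,A).
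\]
\end{lemma}

\noindent\textit{Proof.} For $y\in[0,\rho)$, let $y_\ell=x_\ell+2^{-\ell}y$ be its $\ell$th iterate under $f$, and let $v_\ell=v_\ell(y)=2^{-\ell}\one\{y_\ell<h\}$. As $y$ ranges over $[0,\rho)$, the point $y_\ell$ ranges over $[x_\ell,x_{\ell+1})$. Hence $\int_0^\rho v_\ell\,dy=w_\ell$, and
\begin{equation}\label{eq:orbit}
\int_{[\rho,h)}(K-\chi(y))_+\,dy=Ku_1-\int_0^\rho\sum_{\ell\ge1}v_\ell\min\{K,\chi(y_\ell)\}\,dy .
\end{equation}

Fix $y$. The \emph{level} of index $i$ is the least $\ell\ge0$ with $y_\ell\ge\xi_i$. It exists because $y_\ell$ increases to $2\rho>h$. If $i$ has level $\ell$, then $f(\xi_i')\le f(f(\xi_i))\le y_{\ell+2}$, so the only points of the orbit that $I_i$ can contain are $y_\ell$ and $y_{\ell+1}$. It contains $y_{\ell+1}$ only if $y_\ell\in[\xi_i,\xi_i')$. These last intervals are disjoint, so at most one index of level $\ell$ has this property. Writing $n_\ell$ for the number of indices of level $\ell$, the sum in \eqref{eq:orbit} is at most
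\[
\Psi=\sum_{\ell\ge1}v_\ell\min\big\{K,\ n_\ell+\one\{n_{\ell-1}>0\}\big\},\qquad\text{where }\sum_{\ell\ge0}n_\ell=A .
\]
We modify $(n_\ell)$ in three steps, none of which decreases $\Psi$.
\begin{enumerate}
\item Move all units from level $0$ to level $1$.
\item While some $\ell\ge2$ has $n_\ell\ge K$ and $n_{\ell-1}=0$, move one unit from level $\ell$ to level $\ell-1$. The $\ell$th minimum stays equal to $K$, and $n_\ell$ stays positive because $K\ge2$. The process ends because $\sum_\ell\ell n_\ell$ decreases.
\item Cap $n_1$ at $K$, and cap $n_\ell$ at $K-1$ for $\ell\ge2$. After step 2, this changes none of the minima.
\end{enumerate}
Now $\Psi\le\sum_{\ell\ge1}(n_\ell v_\ell+\one\{n_\ell>0\}v_{\ell+1})$. Consider the list \eqref{eq:list} with $v$ in place of $w$. The $\ell$th summand is the sum of the first $n_\ell$ entries of block $\ell$, so the total is a sum of at most $A$ entries of the list. Since $v_{\ell+1}\le v_\ell/2$, the list is nonincreasing, and the total is at most the sum of its first $A$ entries.

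That sum is a fixed linear function of $v$. Its integral over $y$ is therefore the sum of the first $A$ savings. Substituting in \eqref{eq:orbit} proves the lemma. \hfill$\blacksquare$

\subsection{Completing the proof}

We show that, almost surely,
\begin{equation}\label{eq:path}
\lambda B^\circ\ge\Phi(\hat R,A)-2UL .
\end{equation}
If fewer than two arms are typical, then $2U\ge K$, and \eqref{eq:path} follows from $\Phi\le KL$. So assume that at least two arms are typical.

Let the ACKs occur at times $s_1<\dots<s_A$, for arms $a_1,\dots,a_A$. Let $s_i'$ be the earliest of three times: the next ACK, the $d$th plain packet after $s_i$ for arms other than $a_i$, and $T$. Put $\xi_i=\theta(s_i)$ and $\xi_i'=\theta(s_i')$.

Choose a typical arm other than $a_i$. It has no ACK and at most $d-1$ plain packets in $(s_i,s_i')$. Lemma~\ref{lem:dead}(b), with $s=s'=s_i$ and $t=s_i'$, gives $1>\lambda(d-1)\ge\xi_i'-f(\xi_i)+1$. So the hypotheses of Lemma~\ref{lem:cover} hold.

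For each arm $a$, let $Y_a=[\rho,h)\setminus\bigcup_{i:\,a_i=a}I_i$. We claim that a typical arm $a$ is named by at least $|Y_a|/\lambda$ plain packets, where $|\cdot|$ is Lebesgue measure. The ACKs for $a$ cut $[0,T]$ into segments. For a segment with endpoints $s\le t$, let $k$ count the plain packets for $a$ in $(s,t)$. It suffices to show that $\lambda k\ge|Y_a\cap[\theta(s),\theta(t))|$. There are three cases.
\begin{itemize}
\item If $s=0$, this measure is at most $(\theta(t)-f(0))_+$, and Lemma~\ref{lem:dead}(a) applies.
\item If $s=s_i$ and $s_i'=t$, then $I_i$ contains $[\theta(s),\theta(t))$, so the measure is zero.
\item If $s=s_i$ and $s_i'<t$, the measure is at most $(\theta(t)-f(\xi_i'))_+$. At time $s_i'$ there is either an ACK for another arm or the $d$th plain packet for other arms. Lemma~\ref{lem:dead}(b) or (c) applies with $s'=s_i'$.
\end{itemize}
This proves the claim. Each $y\in[\rho,h)$ lies in at least $(K-\chi(y))_+$ of the sets $Y_a$, and $|Y_a|\le L$ for every arm. Lemma~\ref{lem:cover} now gives
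\[
\lambda B^\circ\ge\sum_a|Y_a|-UL\ge\Phi(\hat R,A)-UL ,
\]
which proves \eqref{eq:path}.

Finally, take expectations in \eqref{eq:path}. The function $\Phi(\hat R,\cdot)$ is convex and nonincreasing, and $\E_0[A]\le F$. Jensen's inequality and \eqref{eq:U} give $\lambda\E_0[B^\circ]\ge\Phi(\hat R,F)-8K$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:ub}}
\label{apx:ub}

In this appendix the grid is computed from $R$, and all implied constants are universal. Only Phase 1 flags packets, and it collects at most $\sum_\ell F_\ell=F$ ACKs. It remains to bound the packets and the regret.

\subsection{Preliminaries}

Since $R\ge2\sqrt{KT}$, we have $2\rho\ge h+1$. So $x_\ell\ge h$ as soon as $2^\ell\ge h+1$, and $J\le\log_2L+2$. The lengths $m_\ell$ are nondecreasing, with $m_0=1$ and $m_J\ge T/K$. In particular, Phase 1 cannot run out of batches before round $T$. For $1\le\ell\le J$ we have $m_\ell\le2e^{h-u_\ell}\le2e^{x_\ell}$ and $m_{\ell-1}\ge e^{x_{\ell-1}}$. Hence
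\begin{equation}\label{eq:grid}
Km_\ell\,\beta(m_{\ell-1})\le2R\sqrt L .
\end{equation}

The agent pulls a single arm throughout each window. Call a completed window of length $m$ \emph{accurate} if its average is within $\beta(m)$ of that arm's mean. Given the full past, a window is inaccurate with probability at most $2/T^2$, by Hoeffding's inequality. There are at most $T$ windows. We analyze the run halted at the end of the first inaccurate window. This changes the expected regret and the expected number of packets by at most $T\cdot2/T=2$ each. In the halted run, every decision is based on accurate windows.

Let $\Gamma=\max_a\mu_a-\min_a\mu_a$. Each round contributes at most $\Gamma\le1$ to the regret.

\begin{lemma}\label{lem:reach}
In the halted run, if two consecutive probes with window length $m$ return values more than $2\beta(m)$ apart, then the agent is on the second probe's arm throughout its window. In particular, when $\mathrm{Reach}(a,\mathcal S,m)$ returns, the agent is on $a$ and the returned value is within $\beta(m)$ of $\mu_a$. If some $b\in\mathcal S$ has $|\mu_b-\mu_a|>4\beta(m)$, the call makes at most $8|\mathcal S|$ probes in expectation, given the past.
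\end{lemma}

\noindent\textit{Proof.} Two accurate windows on the same arm have averages at most $2\beta(m)$ apart. So the arm changed between the windows, and the only packets sent in between are those of the second probe. For the last statement, each iteration draws $b$ and delivers a packet in both probes with conditional probability at least $(1-1/e)^2/|\mathcal S|\ge1/(4|\mathcal S|)$. After such an iteration, either the call returns or the run has ended. \hfill$\blacksquare$

\subsection{Number of packets}

\noindent\textit{Phase 1.} Batch $\ell$ has $K-k_\ell$ visits that use plain packets. By \eqref{eq:k}, these visits send at most $\Phi(R,F)/\lambda+KJ$ packets in total. There are at most $KJ$ flagged visits, each with at most $D$ packets in expectation.

\smallskip
\noindent\textit{Phase 2.} Suppose this phase starts after batch $\ell$. The two windows that triggered it are accurate, so $\Gamma>2\beta(m_\ell)=24\beta$, where $\beta=\beta(M)$. Thus some arm's mean differs from $\mu_1$ by at least $\Gamma/2>12\beta$.

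By Lemma~\ref{lem:reach}, step (a) makes at most $8K$ probes in expectation, and $|\hat\mu_1-\mu_1|\le\beta$. Step (b) ends whenever it draws such an arm and both probes deliver a packet, so it too makes at most $8K$ probes in expectation. When it ends, Lemma~\ref{lem:reach} gives $|\hat\mu_b-\mu_b|\le\beta$, and hence $|\mu_b-\mu_1|>8\beta$. Every mean is then more than $4\beta$ away from $\mu_1$ or from $\mu_b$. So step (c) makes at most $16K$ probes in expectation, and all estimates are within $\beta$ of the true means. In total, Phase 2 makes at most $32K$ probes in expectation, given the past. Moreover,
\begin{equation}\label{eq:gamma}
\mu_{b^+}-\mu_{b^-}\ \ge\ \gamma\ \ge\ \Gamma-4\beta\ >\ 5\Gamma/6 .
\end{equation}
Even outside the halted run, the exit condition in step (b) ensures $\gamma>0$, so $M'$ is well defined.

\smallskip
\noindent\textit{Phase 3.} We have $\beta(M')\le\gamma/9$. By \eqref{eq:gamma}, every mean is at least $\gamma/2>4\beta(M')$ away from $\mu_{b^+}$ or from $\mu_{b^-}$. There are at most $KJ+1$ switches, each with at most $16$ probes in expectation.

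\smallskip
A probe sends $d\le2D$ packets. Summing over the phases gives
\begin{equation}\label{eq:packets}
\E[B]\le\Phi(R,F)/\lambda+O(KDJ),
\end{equation}
which is the stated bound because $J=O(\log L)$.

\subsection{Regret}

We may assume $\Gamma>0$. Since $\Phi\le KL$ and $R\ge KD$, \eqref{eq:packets} shows that rounds with a packet contribute $O(KDL)=O(RL)$. We now bound the silent rounds.

\smallskip
\noindent\textit{Phases 1 and 2.} Let $\ell_0$ be the least $\ell\in\{1,\dots,J\}$ with $6\beta(m_\ell)<\Gamma$, or $\ell_0=J$ if there is none. Then $\Gamma\le6\beta(m_{\ell_0-1})$; for $\ell_0=1$ this holds because $\beta(1)\ge1$. By \eqref{eq:grid},
\begin{equation}\label{eq:l0}
\Gamma Km_{\ell_0}\le12R\sqrt L .
\end{equation}

Say that a visit \emph{misses} if the agent is not on the visited arm during its window. Flagged visits never miss. Neither does the first visit of batch $i$ when $F_{i-1}>0$, since it directly follows a flagged visit to the same arm. Any other visit in batch $i$ misses with conditional probability at most $\epsilon^{\lceil w_i/\lambda\rceil}\le e^{-w_i}$.

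Fix a best arm and a worst arm, and let $\ell_0<\ell\le J$. Suppose that each of the two has a visit that does not miss in batches $\ell_0,\dots,\ell-1$. The averages of those two windows differ by at least $\Gamma-2\beta(m_{\ell_0})>4\beta(m_{\ell_0})$, so Phase 1 ends before batch $\ell$. Batch $\ell$ can therefore start only if all these visits miss for one of the two arms. This has probability at most
\[
2\exp\Big(-\sum_{i=\ell_0}^{\ell-1}w_i\Big)=\frac{2e^{h-u_{\ell_0}}}{e^{h-u_\ell}}\le\frac{4m_{\ell_0}}{m_\ell}.
\]
Let $W$ be the sum of $m_\ell$ over the batches started in Phase 1. It follows that $\E[W]\le4Jm_{\ell_0}$.

The windows of Phase 1 occupy at most $KW$ rounds. Given Phase 1, those of Phase 2 occupy at most $32KM\le32\cdot144\,KW$ rounds in expectation. By \eqref{eq:l0}, their total regret is $O(\Gamma K\E[W])=O(RJ\sqrt L)$.

\smallskip
\noindent\textit{Switching in Phase 3.} By \eqref{eq:gamma}, $M'=O(L/\Gamma^2)$. The probe windows thus occupy $O(KJL/\Gamma^2)$ rounds in expectation, and never more than $T$. Their regret is at most
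\[
\min\{\Gamma T,\ O(KJL/\Gamma)\}=O(\sqrt{KTJL}).
\]

\smallskip
\noindent\textit{Elimination in Phase 3.} By Lemma~\ref{lem:reach}, each elimination window is on the intended arm. Accuracy implies that a best arm is never removed, and that arms kept after batch $\ell$ have gap at most $4\beta(m_\ell)$. This gap bound also holds for $\ell=0$. By \eqref{eq:grid}, the windows of batch $\ell$ contribute at most $4Km_\ell\beta(m_{\ell-1})\le8R\sqrt L$. The final silent period contributes at most $4T\beta(m_J)\le4\sqrt{KTL}$.

\smallskip
Adding these terms gives $R_T=O(RL+RJ\sqrt L)=O(RL)$. \hfill$\blacksquare$

\section{Proofs of the Corollaries}
\label{apx:cor}

\noindent\textit{Proof of Corollary~\ref{cor:match}.} The lower bound follows from Theorem~\ref{thm:lb}, inequality \eqref{eq:lip} with $\kappa=2300L^5$, and $1/\lambda\le D$. For the upper bound, run Algorithm~\ref{alg:roc} with parameter $R/(CL)$ and apply \eqref{eq:lip} with $\kappa=CL$. If $F$ is not an integer, first draw the ACK budget from $\{\lfloor F\rfloor,\lceil F\rceil\}$ with mean $F$. \hfill$\blacksquare$

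\medskip
\noindent\textit{Proof of Corollary~\ref{cor:opt}.} For large $T$, Corollary~\ref{cor:match} applies. Part (i) follows from it, from \eqref{eq:lip} with $\kappa=L^p$, and from $h=L-\log K$. We also note from \eqref{eq:c} that $c_K(F)=\Theta(K2^{-F/(K-1)})$, uniformly over real $F\ge0$.

For the lower bound in (ii), take any policy with regret at most $R$ and $\sup_\nu\E_\nu[B]=\bar B$. Flag all its packets and let it ignore the additional feedback. The resulting policy is $(R,\bar B/D)$-feasible and has $B^\circ=0$. Theorem~\ref{thm:lb} gives $\Phi(\hat R,\bar B/D)\le8K$, and then \eqref{eq:lip} gives $c_K(\bar B/D)\,h=O(\log L)$. Hence
\[
\bar B\ge(K-1)D\,\big(\log_2L-\log_2\log L-O(1)\big).
\]

For the upper bound in (ii), we combine limited-switch elimination \cite{SX} with the SoS rule \cite{K25}. Run Phase 3 alone, on the grid for $R_0=2\sqrt{KT}+KD$, and switch arms by sending flagged packets until an ACK arrives. Begin each batch after the first with the current arm if it is still active; this needs no packet. There are at most $K$ switches in the first batch, at most $K-1$ in each later batch, and one at the end. So $\E[B]\le D((K-1)J+2)$, where $J\le\log_2L+2$. The elimination analysis in Appx.~\ref{apx:ub} gives regret $O(R_0L)$, which is at most $R$ for large $T$.

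For (iii), the upper bound is part (i). For the lower bound, parts (i) and (ii) give constants $c_1,c_2,c_3>0$, independent of $F$ and $T$, such that for large $T$
\[
B^*(R,F)\ge c_12^{-F/(K-1)}L-c_2\log L\qquad\text{and}\qquad B^*(R,F)\ge c_3\log L .
\]
Adding $1+c_2/c_3$ times the second inequality to the first proves the claim. \hfill$\blacksquare$

\end{document}
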